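# Structure and Approximation of Optimal Partitions with Social Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** MaxSWP asks for a partition of a graph with $n$ vertices and $m$ edges that maximizes the social welfare of the social distance game. Its optimal coalitions are known for trees. For general graphs, the best known approximation ratio has been 2 since 2011.

We first prove that every sufficiently large coalition of an optimal partition is close to a complete multipartite graph in edit distance, or contains a linear-size matching between vertices of bounded degree and vertices of linear degree. Both cases occur. Next, for every fixed $\varepsilon>0$, we give a polynomial-time algorithm that comes within $\varepsilon n$ of every partition whose coalitions have sufficiently small dominating sets relative to their size. It uses only stars and coalitions of bounded size, and we show that these do not suffice in all graphs. We then give an $O(m^2)$-time $3/2$-approximation algorithm for all graphs. Finally, we show that MaxSWP has no PTAS unless P = NP, even for maximum degree 4.

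**Keywords:** graph partition · social distance · approximation algorithm · complete multipartite graph

## 1 Introduction

A member of a social network benefits from friends and, to a lesser extent, from friends of friends. Brânzei and Larson [7] turned this into a criterion for dividing a network into groups. The utility of a person is the sum of the reciprocal distances to the other members of the group, divided by the size of the group. Distances are measured inside the group. MaxSWP is the problem of finding a partition that maximizes the total utility.

Two questions arise for such a criterion: which groups does it select, and how well can it be optimized? Okubo, Hanaka and Ono [19] answered both for trees. There, every optimal coalition is a star, a path on four vertices, or one particular tree on five vertices, and this list leads to a linear-time algorithm. They also proved NP-hardness for 4-regular graphs.

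Much less is known for general graphs. A partition into stars has social welfare at least $n/2$, and no partition exceeds $n-1$. This gives the 2-approximation of [7], which to our knowledge has not been improved. Two features of the objective stand in the way. A dense subset of a coalition may lose the short paths that made the coalition valuable. Also, selecting dense groups may leave other vertices with no available neighbor, and hence with utility zero.

### 1.1 Our contribution

We address both questions for general graphs.

We first describe large optimal coalitions (Theorem 1). For every $\varepsilon>0$ there is a constant $R$ such that an optimal coalition with $s\ge R$ vertices has at least one of two properties. It becomes complete multipartite after at most $\varepsilon s^2$ edge changes, or it contains at least $s/R$ disjoint edges joining vertices of degree at most $R$ to vertices of degree at least $s/R$. Neither alternative can be dropped. Conversely, every connected complete multipartite graph is an optimal coalition. For large minimum degree, this determines the possible optimal coalitions up to $\varepsilon s^2$ edges. For example, a large group that induces a typical random graph of density $1/2$ is never selected.

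The proof is algorithmic. For fixed $\varepsilon$, it finds in polynomial time a partition that is within $\varepsilon n$ of every partition in which each coalition $C$ has a dominating set of size at most $|C|/R$ (Theorem 2). This covers all partitions in which everybody has a sufficiently large constant number of neighbors in their own coalition.

The list for trees, namely stars and finitely many other graphs, also extends up to a loss of $\varepsilon n$ to all graphs with a sufficiently small dominating set (Corollary 1). It does not extend to all graphs (Theorem 3).

With no assumption on the graph or on its optimal partitions, we give a $3/2$-approximation algorithm that runs in $O(m^2)$ time (Theorem 4). Some constant loss is unavoidable unless P = NP (Theorem 5).

The constants $R$ are very large, while the $3/2$-approximation is a simple greedy procedure. We do not determine the best possible approximation ratio.

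### 1.2 Related work

Social distance games were introduced in [7], where the grand coalition is shown to be optimal for complete and complete bipartite graphs. NP-hardness for maximum degree 6 appears in [5]. Nash stable partitions and the price of stability are studied in [4,17]. Ganian et al. [11] give algorithms on tree-like networks for a variant without division by the coalition size.

In fractional hedonic games only adjacent members count. For utilitarian welfare in that model, there is a matching-based 2-approximation [3], an approximation scheme for minimum degree $n-O(1)$ [6], and exact algorithms for tree-like graphs [14].

In extremal graph theory, a graph whose maximum cut barely exceeds half of its edges is close to a disjoint union of cliques; see [16]. After complementation, this resembles the first alternative of Theorem 1. Such results count edges only, whereas we must also control distances inside the parts and the vertices left behind.

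We borrow several tools. Our local search uses the potential of Hart and Mas-Colell [15], in the way that Gupta, Lee and Li [13] use Rosenthal's potential for set cover. Its analysis combines a hypergraph theorem of Erdős [9] with the weight-shifting argument of Motzkin and Straus [18]. Packing sets in decreasing order of size, with special care for singletons, is familiar from $k$-set cover [8]. Our analysis of the greedy packing uses a weighted Motzkin–Straus inequality; see [12].

Section 2 fixes notation. Section 3 treats large coalitions, Section 4 gives the $3/2$-approximation, and Section 5 states the hardness result. Statements marked (\*) are proved in the appendices.

## 2 Preliminaries

### 2.1 Terminologies

Graphs are finite, simple and undirected. An input $G=(V,E)$ of MaxSWP is connected and has $n\ge2$ vertices and $m$ edges. Components of a disconnected graph can be treated separately. We write $N[v]$ and $N[D]$ for closed neighborhoods, and $y(C)=\sum_{v\in C}y_v$ for numbers $y_v$. Let $[r]=\{1,\dots,r\}$ and $h(k)=\sum_{i=1}^k1/i$.

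For $C\subseteq V$, let $e(C)$ be the number of edges of $G[C]$. Let $\tau(C)$ be the number of three-element subsets of $C$ that span exactly one edge. Then $\tau(C)=0$ if and only if $G[C]$ is complete multipartite, where a single class is allowed. A set $C$ is *spanned by* a graph if $G[C]$ contains that graph as a spanning subgraph. A single vertex counts as a star.

A nonempty set $C$ is *$R$-dominated* if $G[C]$ has a dominating set of at most $|C|/R$ vertices. This implies $|C|\ge R$. Stars on at least $R$ vertices are $R$-dominated. So are graphs of minimum degree $d$ with $(d+1)/(1+\ln(d+1))\ge R$ [2, Theorem 1.2.2].

For $t>0$, a set $D$ is *$t$-saturated* if $|D|\le n/t$ and $|N[u]\setminus N[D]|<t$ for every vertex $u$. To find one, start with $D=\emptyset$ and add a vertex violating the second condition as long as one exists. Each addition enlarges $N[D]$ by at least $t$.

### 2.2 Coalition and Utility

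Following [7], the utility of $v$ in a coalition $C\ni v$ is
$$U(v,C)=\frac1{|C|}\sum_{u\in C\setminus\{v\}}\frac1{dist_{G[C]}(u,v)},$$
where $1/\infty=0$. Put $\varphi(C)=\sum_{v\in C}U(v,C)$. The social welfare of a partition $\mathcal C$ is $\varphi(G,\mathcal C)=\sum_{C\in\mathcal C}\varphi(C)$, and its maximum is $\mathrm{OPT}(G)$. An *optimal coalition* is a member of a partition attaining this maximum. The *excess* of $C$ is $\mathrm{ex}(C)=\varphi(C)-|C|/2$.

Adding edges never lowers $\varphi$, so lower bounds may be computed in subgraphs. Splitting a disconnected coalition into its components never lowers the welfare, and raises it if the coalition contains an edge. Nonadjacent vertices have distance at least 2. Hence, as observed in [19],
$$\varphi(C)\le\frac{|C|-1}2+\frac{e(C)}{|C|},\tag{1}$$
with equality when $G[C]$ has diameter at most 2.

The first part of the next lemma is due to [7].

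**Lemma 1 (\*).** *A graph with $s$ vertices, none of them isolated, has a partition into sets spanned by stars with welfare at least $s/2$. A connected graph with $s\ge3$ vertices has a partition with welfare at least $s/2+1/6$. Both can be found in linear time.*

The next lemma extends a family of small coalitions to a partition.

**Lemma 2 (\*).** *Let $\mathcal S$ be a family of disjoint sets of at most $k$ vertices each, with union $X$, and let $D\subseteq V$. Let $z$ be the number of vertices outside $X\cup N[D]$ whose neighbors all lie in $X$. In polynomial time one can find a partition into members of $\mathcal S$ and sets spanned by stars, with welfare at least*
$$\frac{n-z}{2}+\sum_{S\in\mathcal S}\mathrm{ex}(S)-k|D|.$$

## 3 Optimal partition with large coalitions

By (1), a coalition $C$ has excess at most $e(C)/|C|$. We show that small complete multipartite subgraphs recover almost all of this amount, simultaneously for all large coalitions of an unknown partition. They recover more when $\tau(C)$ is large. The first fact gives an algorithm, and the second restricts the shape of optimal coalitions.

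### 3.1 Social welfare of small multipartite subgraphs

In this subsection $G$ need not be connected. A *cell* is a vertex set $S$ together with a partition of $S$ into classes, such that vertices in different classes are adjacent. Edges inside a class are allowed. Every subset of a cell is a cell with the inherited classes.

Let $c(S)$ be the number of unordered pairs of vertices in different classes, and define
$$g(S)=\max\Big\{0,\frac{c(S)}{|S|}-\frac12\Big\},\qquad \Phi(S)=\sum_{j=1}^{|S|}\frac1j\,\mathbb E\,g(S^{(j)}).$$
Here $S^{(j)}$ is a uniformly random $j$-element subset of $S$, and $\Phi(\emptyset)=0$. A cell with one class has $g(S)=0$. A cell with at least two classes has diameter at most 2 and $c(S)\ge|S|/2$, so $\mathrm{ex}(S)\ge g(S)$.

Fix an integer $k\ge2$. We maintain a partition of $V$ into cells of size at most $k$, starting with singletons. A cell $T$ is *transversal* if $|T|\le k$ and $T$ has at most one vertex in each current cell. A *move* removes the vertices of a transversal cell $T$ from their cells and adds $T$ to the partition. We make moves as long as one increases the sum of $\Phi$ over the cells.

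When the search stops, we give each vertex $v$ the *price*
$$y_v=\Phi(S)-\Phi(S\setminus\{v\}),$$
where $S$ is its final cell.

**Lemma 3 (\*).** *For fixed $k$, the search stops in polynomial time. The prices are nonnegative, and $y(S)=g(S)$ for every final cell $S$. Every transversal cell $T$ with $k$ vertices satisfies $y(T)\ge c(T)/k-h(k)$.*

The main step passes from these inequalities for small cells to an inequality for every large set.

**Lemma 4 (\*).** *For every $\eta\in(0,1)$ there are $k$ and $R_0$ such that, in every graph, the prices satisfy*
$$y(C)\ge\frac{e(C)}{|C|}+\frac{\tau(C)}{|C|^2}-\eta|C|\qquad\text{whenever } |C|\ge R_0 .$$

Let $\mathcal S$ consist of the final cells with at least two classes. Then $\sum_{S\in\mathcal S}\mathrm{ex}(S)\ge y(V)$. Since prices are nonnegative, we obtain the following.

**Lemma 5.** *For every $\eta\in(0,1)$ there are $k$, $R_0$ and a polynomial-time algorithm with the following property. Given a graph, it finds a family $\mathcal S$ of disjoint cells, each with at most $k$ vertices and at least two classes, such that every family $\mathcal C$ of disjoint sets of size at least $R_0$ satisfies*
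$$\sum_{S\in\mathcal S}\mathrm{ex}(S)\ge\sum_{C\in\mathcal C}\Big(\frac{e(C)}{|C|}+\frac{\tau(C)}{|C|^2}-\eta|C|\Big).$$

### 3.2 Structure of large optimal coalitions

An optimal coalition cannot be improved by splitting. By Lemmas 2 and 5, its value of $\tau$ must therefore be small, unless splitting strands many vertices. The second alternative below accounts for that possibility.

**Theorem 1 (\*).** *For every $\varepsilon>0$ there is $R$ such that every optimal coalition $C$ of any graph $G$, with $s=|C|\ge R$, satisfies at least one of the following.*

- *(a) $G[C]$ can be made complete multipartite by adding and deleting at most $\varepsilon s^2$ edges.*
- *(b) $G[C]$ has a matching of at least $s/R$ edges, each joining a vertex of degree at most $R$ to a vertex of degree at least $s/R$. Degrees are taken in $G[C]$.*

*In particular, (a) holds if $G[C]$ has minimum degree greater than $R$.*

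**Proposition 1 (\*).** *The partition $\{V\}$ is the unique optimal partition of every complete multipartite graph with at least two classes. The same holds for a clique with one pendant vertex attached to each of its vertices.*

Large balanced complete bipartite graphs violate (b). A clique with pendant vertices has $\tau\ge(1/16-o(1))s^3$, and one edge change alters $\tau$ by at most $s$. So it violates (a) when $\varepsilon<1/16$ and $s$ is large. Thus both alternatives are needed.

Alternative (a) is automatic for sparse coalitions. These are restricted by a simpler fact.

**Proposition 2 (\*).** *Every optimal coalition $C$ has a set of at most $18e(C)/|C|$ vertices whose deletion from $G[C]$ leaves maximum degree at most 1.*

### 3.3 Algorithm

Let $\varepsilon\in(0,1)$ and $\eta=\varepsilon/3$. Take $k$ and $R_0$ from Lemma 5, and put $t=k/\eta$ and $R=\max\{R_0,t/\eta\}$. The algorithm has three steps.

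1. Compute the family $\mathcal S$ of Lemma 5.
2. Compute a $t$-saturated set $D$.
3. Output the partition $\mathcal A$ given by Lemma 2.

Let $\mathcal C$ be any partition. Let $\mathcal C'$ be the family of its $R$-dominated coalitions, and let $W$ be their union. The set $W$ is covered by at most $n/R$ closed neighborhoods, so $|W\setminus N[D]|\le tn/R\le\eta n$. Hence $n-z\ge|N[D]|\ge|W|-\eta n$. Also $k|D|\le\eta n$. Lemmas 2 and 5 and inequality (1) give
$$\varphi(G,\mathcal A)\ge\frac{|W|-\eta n}{2}+\sum_{C\in\mathcal C'}\frac{e(C)}{|C|}-2\eta n\ge\sum_{C\in\mathcal C'}\varphi(C)-\varepsilon n.$$
This proves the following.

**Theorem 2.** *For every $\varepsilon>0$ there are $k$, $R$ and a deterministic polynomial-time algorithm that, given $G$, finds a partition $\mathcal A$ with*
$$\varphi(G,\mathcal A)\ge\sum_{C\in\mathcal C:\ C\text{ is $R$-dominated}}\varphi(C)-\varepsilon n$$
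*for every partition $\mathcal C$ of $G$. Each coalition of $\mathcal A$ is spanned by a star or by a complete multipartite graph on at most $k$ vertices.*

If the whole graph has a small dominating set, we also obtain an approximate version of the list for trees.

**Corollary 1 (\*).** *For every $\varepsilon>0$ there is $R$ with the following property. If $V$ is $R$-dominated, then $G$ has a partition with welfare at least $\mathrm{OPT}(G)-\varepsilon n$ in which each coalition is spanned by a star or has at most $R$ vertices.*

In Theorem 2 and Corollary 1, being $R$-dominated cannot be weakened to having at least $R$ vertices while keeping the stated shapes of the coalitions.

**Theorem 3 (\*).** *For every $k$ there are arbitrarily large connected graphs $G$ with the following property. If each coalition of a partition $\mathcal C$ has at most $k$ vertices or induces a graph of diameter at most 2, then $\varphi(G,\mathcal C)\le\varphi(V)-10^{-8}n$.*

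## 4 Approximate partition of a general graph

We now compete with all coalitions, whatever their size. We again use prices. Their sum will be at most the welfare of our partition, and the price of every set $C$ will be at least $\frac23\varphi(C)$.

### 4.1 Algorithm

**Step 1.** Remove a maximal family of disjoint copies of $K_4$. From the remaining graph remove a maximal family of disjoint triangles, and then a maximal family of disjoint three-vertex paths. Call the removed subgraphs *pieces*. Let $V_4$, $V_3$ and $V_2$ be the vertex sets removed in these three rounds, in this order.

What remains has maximum degree at most 1. It consists of a matching $M$ and a set $I$ of isolated vertices. All neighbors of $I$ in $G$ lie in pieces.

**Step 2.** Make each vertex of $I$ the *guest* of one of its neighbors, called its *host*, by applying these rules in order.

1. A vertex with a neighbor in $V_2$ takes such a neighbor.
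2. A remaining vertex with a neighbor in $V_3$ takes such a neighbor.
3. While some $u\in V_4$ has at least two neighbors in $I$ without a host, all of those neighbors take $u$.
4. Each remaining vertex takes any neighbor.

Let $I_1,\dots,I_4$ be the sets handled by the four rules. All neighbors of $I_3\cup I_4$ lie in $V_4$, and no two vertices of $I_4$ have a common neighbor. A host in $V_4$ either has a single guest, which is in $I_4$, or has at least two guests, all in $I_3$. We call a host of the second kind *heavy*.

**Step 3.** Output each edge of $M$ as a coalition. Partition each piece together with its guests as in Lemma 6 below.

### 4.2 Social welfare of the output

In this section the prices are as follows.

| $v$ lies in | $V_4$ | $V_3$ | $V_2$ | $V(M)\cup I_1$ | $I_2$ | $I_3$ | $I_4$ |
|---|---|---|---|---|---|---|---|
| $y_v$ | $3/4$ | $2/3$ | $5/9$ | $1/2$ | $4/9$ | $5/12$ | $1/3$ |

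**Lemma 6 (\*).** *Each piece together with its guests has a partition whose welfare is at least the total price of these vertices. It can be found in time linear in their number.*

**Lemma 7 (\*).** *Every nonempty $C\subseteq V$ satisfies $y(C)\ge\frac23\varphi(C)$.*

An edge of $M$ has welfare 1 and price 1. By Lemma 6, the output therefore has welfare at least $y(V)$. Summing Lemma 7 over an optimal partition gives $y(V)\ge\frac23\mathrm{OPT}(G)$.

With an adjacency matrix, each round of Step 1 needs one scan of all pairs of edges. The other steps take linear time. We have shown the following.

**Theorem 4.** *MaxSWP has a deterministic $3/2$-approximation algorithm that runs in $O(m^2)$ time.*

## 5 Hardness result of MaxSWP for graphs of maximum degree 4

The guarantee of Theorem 2 cannot hold for all coalitions unless P = NP. The reduction uses the fact, visible in [19], that $K_{1,3}$ has the largest welfare per vertex among trees.

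**Theorem 5 (\*).** *There is a constant $\rho>1$ such that approximating MaxSWP within a factor $\rho$ is NP-hard, even for graphs of maximum degree 4 and girth at least 32.*

## A Omitted proofs in Section 2

**Proof of Lemma 1.** Scan the edges and delete an edge whenever both of its ends currently have degree at least 2. The result is a spanning forest of stars, each with at least two vertices. By (1), a star on $j$ vertices has excess $1/2-1/j$. This is nonnegative, and it is at least $1/6$ for $j\ge3$.

It remains to treat a connected graph with $s\ge3$ in which all these stars are edges. Two of them are joined by an edge of the graph. Their union is spanned by a four-vertex path, which has welfare $13/6$, so we merge them. ∎

**Proof of Lemma 2.** Keep the members of $\mathcal S$ that avoid $D$. At most $|D|$ members are discarded, each with welfare at most $k-1$.

Let $Y$ be the set of vertices outside the kept members. It contains $D$ and $V\setminus X$. Partition the nonisolated vertices of $G[Y]$ by the first part of Lemma 1, and leave the others as singletons.

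A vertex outside $X\cup D$ that is not counted by $z$ has a neighbor in $D$ or outside $X$. It is therefore not isolated in $G[Y]$. So the welfare is at least
$$\sum_{S\in\mathcal S}\varphi(S)-(k-1)|D|+\frac{n-|X|-|D|-z}{2},$$
which implies the stated bound. ∎

## B Omitted proofs in Section 3

**Proof of Lemma 3.** On cells of size at most $k$, the values of $\Phi$ are rationals with a common denominator depending only on $k$. Also $0\le\Phi(S)\le|S|/2$. For fixed $k$ there are thus $O(n)$ moves, and each is found among $O(n^k)$ candidates.

Let $S$ be a final cell, and choose $v\in S$ uniformly at random. For $j<|S|$, a uniformly random $j$-element subset of $S\setminus\{v\}$ is a uniformly random $j$-element subset of $S$. Hence the average of $\Phi(S\setminus\{v\})$ is $\Phi(S)-g(S)/|S|$. This gives $y(S)=g(S)$.

The move for a transversal cell $T$ changes the potential by $\Phi(T)-y(T)$. So at the end $y(T)\ge\Phi(T)$. Taking $T=\{v\}$ gives $y_v\ge0$.

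Now let $|T|=k$ and $p=c(T)/\binom k2\le1$. Then
$$\mathbb E\,g(T^{(j)})\ge\frac{p(j-1)}2-\frac12\ge\frac{pj}2-1 .$$
Therefore $\Phi(T)\ge pk/2-h(k)\ge c(T)/k-h(k)$. ∎

**Proof of Lemma 4.** We use Erdős's theorem [9] in the following form. For all positive integers $r,\ell$ and every $\gamma>0$, if $|C|$ is sufficiently large, then every subset of $C^r$ with at least $\gamma|C|^r$ elements contains a product $X_1\times\dots\times X_r$ with all $|X_i|=\ell$.

Let $r=\lceil3/\eta\rceil$, and let $k$ be a multiple of $r$ with $h(k)\le k/r$. Let $R_0$ be large enough for Erdős's theorem with $\ell=k^2$ and $\gamma=2^{-r^2}/r$. Fix $C$ with $s=|C|\ge R_0$.

The *pattern* of a tuple $(v_1,\dots,v_r)\in C^r$ is the graph $F$ on $[r]$ in which $ij$ is an edge exactly when $v_iv_j\in E$. Associate with the tuple the function
$$f(x)=\sum_{i=1}^r x_i\,y_{v_i}-\sum_{ij\in E(F)}x_ix_j .$$
A *weighting* is a probability vector $x\in\mathbb R^r$ whose entries are multiples of $1/r$. Call the tuple *bad* if $f(x)<-1/r$ for some weighting $x$.

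*Step 1: at most a $1/r$ fraction of the tuples are bad.* Suppose otherwise. Then at least $\gamma s^r$ bad tuples have the same pattern $F$. They contain a product $X_1\times\dots\times X_r$ with all $|X_i|=k^2$. Let $v_i$ be a vertex of maximum price in $X_i$. The tuple $(v_1,\dots,v_r)$ is bad. Choose a weighting $x$ with $f(x)<-1/r$ whose support is as small as possible.

The support is a clique of $F$. Indeed, if it contained nonadjacent $i$ and $j$, then $f$ would be affine under transfers of weight between $i$ and $j$. Moving all their weight to a suitable one of the two would shrink the support without increasing $f$.

For each $i$ in the support, choose $kx_i$ vertices of $X_i$, so that all $k$ chosen vertices lie in different final cells. This can be done one vertex at a time, since the earlier choices exclude at most $k(k-1)<|X_i|$ vertices.

All tuples in the product have pattern $F$. Hence vertices chosen for different indices are adjacent, and we obtain a transversal cell $T$ with $c(T)=k^2\sum_{ij\in E(F)}x_ix_j$. By the choice of the $v_i$,
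$$y(T)\le k\sum_i x_i\,y_{v_i}<\frac{c(T)}k-\frac kr\le\frac{c(T)}k-h(k).$$
This contradicts Lemma 3.

*Step 2: a tuple that is not bad satisfies*
$$\frac1r\sum_{i=1}^r y_{v_i}\ge\frac{e(F)}{r^2}+\frac{\tau(F)}{r^3}-\frac1r,\tag{2}$$
*where $e$ and $\tau$ are counted in its pattern $F$.*

Let $u=(1/r,\dots,1/r)$. Let $Z_i$ be the set of indices $j\ne i$ that are not adjacent to $i$ in $F$. With $\mathbf e_i$ denoting the unit vectors, put
$$d_i=\frac1r\sum_{j\in Z_i}(\mathbf e_i-\mathbf e_j).$$
Each $u+d_i$ is a weighting. Nonadjacency is symmetric, so $\sum_i d_i=0$. Since $i$ has no neighbor in $Z_i$,
$$-\frac1r\le f(u+d_i)=f(u)+\nabla f(u)\cdot d_i-\frac{e(F[Z_i])}{r^2}.$$
Moreover, $\sum_i e(F[Z_i])=\tau(F)$. Averaging over $i$ cancels the gradient terms and gives $f(u)\ge\tau(F)/r^3-1/r$. This is (2).

*Step 3: averaging over tuples.* For every tuple, the left side of (2) is nonnegative and the right side is less than 1. For a uniformly random tuple, Steps 1 and 2 therefore give
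$$\frac{y(C)}s\ge\frac{\mathbb E\,e(F)}{r^2}+\frac{\mathbb E\,\tau(F)}{r^3}-\frac2r\ge\Big(1-\frac1r\Big)\frac{e(C)}{s^2}+\Big(1-\frac3r\Big)\frac{\tau(C)}{s^3}-\frac2r .$$
Since $e(C)\le s^2/2$ and $\tau(C)\le s^3/6$, the total error is at most $3/r\le\eta$. ∎

**Proof of Theorem 1.** We use the induced removal lemma [1] for the three-vertex graph with one edge. It provides $\eta\in(0,1)$ such that every $s$-vertex graph with $\tau\le4\eta s^3$ can be changed into one with $\tau=0$ by adding and deleting at most $\varepsilon s^2$ edges. Take $k$ and $R_0$ from Lemma 5 for this $\eta$. Put $t=k/\eta$ and $R=\max\{R_0,3t/\eta\}$.

We work in $H=G[C]$. Since $C$ is optimal, no partition of $H$ has welfare greater than $\varphi(C)$. If $H$ has no edge, then (a) holds. Otherwise $H$ is connected. Assume that (b) fails. It suffices to prove $\tau(C)\le4\eta s^3$.

Call a vertex *popular* if its degree is at least $s/R$. Delete all edges incident to vertices that are not popular. This removes at most $s^2/R$ edges and changes $\tau$ by at most $s^3/R$. Apply Lemma 5 to the resulting graph and the family $\{C\}$. As $2/R\le\eta$, we obtain a family $\mathcal S$ whose excesses in $H$ satisfy
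$$\sum_{S\in\mathcal S}\mathrm{ex}(S)\ge\frac{e(C)}s+\frac{\tau(C)}{s^2}-2\eta s .$$
A cell with at least two classes has no isolated vertex, so all vertices in members of $\mathcal S$ are popular.

Let $D$ be $t$-saturated in $H$, so that $k|D|\le\eta s$. We bound the number $z$ in Lemma 2. Each vertex counted by $z$ lies outside $N[D]$ and has a popular neighbor.

- Every vertex has fewer than $t$ neighbors outside $N[D]$. By double counting, at most $ts/R$ vertices outside $N[D]$ have degree greater than $R$.
- Take a maximal matching among the edges that join a vertex of degree at most $R$ to a popular vertex. Since (b) fails, its vertex set $B$ has size less than $2s/R$. By maximality, every vertex of degree at most $R$ with a popular neighbor lies in $N[B]$. At most $2ts/R$ of these vertices lie outside $N[D]$.

Thus $z\le3ts/R\le\eta s$. Lemma 2, the optimality of $C$, and (1) now give
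$$\frac s2+\frac{e(C)}s+\frac{\tau(C)}{s^2}-4\eta s\le\varphi(C)\le\frac s2+\frac{e(C)}s .$$
Hence $\tau(C)\le4\eta s^3$. ∎

**Proof of Proposition 1.** Let $G$ be complete multipartite with class sizes $a_i$. Suppose a coalition $C$ has $a_{C,i}$ vertices in class $i$. By (1),
$$|C|-\varphi(C)\ge\frac12+\sum_i\frac{a_{C,i}^2}{2|C|},$$
with equality for $C=V$. For any partition, the Cauchy–Schwarz inequality gives $\sum_C a_{C,i}^2/|C|\ge a_i^2/n$. So a partition into $p$ coalitions has welfare at most $\varphi(V)-(p-1)/2$.

For $j\ge1$ and $0\le i\le j$, let $Q_{j,i}$ be the clique $K_j$ with one pendant vertex attached to each of $i$ of its vertices. Counting ordered pairs gives
$$\varphi(Q_{j,i})=\frac{j(j-1)+i(j+1)+i(i-1)/3}{i+j}=j-1+\frac i3+\frac{i(5-j)}{3(i+j)} .\tag{3}$$
Consequently
$$\varphi(Q_{j,i})=j+\frac{i-1}6-\frac{(j-i)(5+i)}{6(i+j)}\le j+\frac{i-1}6,$$
with equality when $i=j$.

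A connected coalition of $Q_{q,q}$ is some $Q_{j,i}$ or a single pendant vertex. The latter satisfies the same bound with $j=0$ and $i=1$. A partition whose coalitions have $p$ components in total therefore has welfare at most $7q/6-p/6$. The partition $\{V\}$ attains this bound with $p=1$, and every other partition has $p\ge2$. ∎

**Proof of Proposition 2.** Take a maximal family of $p$ disjoint three-vertex paths in $G[C]$, not necessarily induced. Deleting their $3p$ vertices leaves maximum degree at most 1.

If $p\ge1$, then $G[C]$ is connected, so the paths extend to a partition of $C$ into $p$ connected sets. Lemma 1, optimality and (1) give
$$\frac{|C|}2+\frac p6\le\varphi(C)\le\frac{|C|}2+\frac{e(C)}{|C|}.$$
Thus $3p\le18e(C)/|C|$. ∎

**Proof of Corollary 1.** We may assume $\varepsilon<1$. Take $k$ and $R_0$ from Lemma 5 for $\eta=\varepsilon/2$. Put $k'=\max\{k,R_0\}$ and $R=k'/\eta$.

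Fix an optimal partition. Keep its coalitions of size less than $R_0$, and apply Lemma 5 to the graph induced by the union of the others. The kept coalitions and the resulting cells are disjoint sets of size at most $k'$. By (1), their total excess is at least $\mathrm{OPT}(G)-n/2-\eta n$.

Apply Lemma 2 to this family and a dominating set $D$ of size at most $n/R$. Then $z=0$ and $k'|D|\le\eta n$, which gives the claim. ∎

**Proof of Theorem 3.** Let $F$ be an 80-regular bipartite graph of girth greater than $k$. Regular graphs of any degree and arbitrarily large girth exist [10], and a bipartite double cover keeps the degree and does not lower the girth. Let $B=B_1\cup B_2$ be the bipartition of $F$ and $b=|B|$. By taking disjoint copies, we can make $b$ arbitrarily large.

Construct $G$ as follows. Join all of $B_1$ to all of $B_2$. For each edge of $F$, add a vertex adjacent to its two ends, and let $L$ be the set of these $40b$ vertices. Finally, add an independent set $A$ joined to all of $B$, of such a size that $n=10^4b$.

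For a coalition $C$ with $s=|C|$ and $\beta=|C\cap B|$, define $\Delta(C)=12\beta+6s-12\varphi(C)$. Every partition satisfies
$$12\big(\varphi(V)-\varphi(G,\mathcal C)\big)=\sum_{C\in\mathcal C}\Delta(C)-\Delta(V).\tag{4}$$
Let $P(C)$ be the sum of $6-12/dist_{G[C]}(u,v)$ over the ordered pairs at distance at least 3. A pair contributes 2 at distance 3, and at least 3 at larger distances. By the definition of $\varphi$,
$$\Delta(C)=6+\frac{12(\beta s-e(C))+P(C)}{s}.\tag{5}$$

In $G$, two vertices of $L$ have distance at most 3, and all other pairs have distance at most 2. Also $bn-e(V)\le b(n-|A|)=41b^2$. Hence
$$\Delta(V)\le6+(12\cdot41+2\cdot40^2)\frac{b^2}n=6+3692\,\frac{b^2}{n}.$$

Now let $\mathcal C$ be a partition as in the theorem, and let $C\in\mathcal C$. The edges of $F$ represented by $C\cap L$ form a forest. If $|C|\le k$, this follows from the girth. If $G[C]$ has diameter at most 2, these edges meet pairwise, so they form a star in the bipartite graph $F$.

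It follows that at most $\beta$ vertices of $C\cap L$ have both neighbors in $C$. Call the other vertices of $C\cap L$ *loose*, and let $z=z(C)$ be their number. Then $\sum_{C\in\mathcal C}z(C)\ge39b$.

Give each loose vertex an *anchor*: its neighbor in $C$ if it has one, and either neighbor otherwise. Loose vertices with different anchors have distance at least 3 in $G[C]$. Their distance is at least 4 if these anchors lie in the same $B_i$.

Of the $z^2$ ordered pairs of loose vertices, including equal pairs, at least $z^2/2$ have anchors in the same $B_i$, and at most $80z$ have the same anchor. Therefore
$$P(C)\ge\tfrac52z^2-240z .$$
Every edge of $G$ meets $B$, so $e(C)\le\beta s$. By (5), $\Delta(C)\ge6+P(C)/s$.

Put $\theta=39b/n<1/200$. We claim that
$$\Delta(C)\ge5\theta z-\tfrac52\theta^2s .$$
If $z\le s/40$, then $\Delta(C)\ge\frac52z^2/s$, and the claim follows from $(z-\theta s)^2\ge0$. Suppose $z>s/40$. For $z\le240$ we have $\Delta(C)\ge6\ge z/40$. For $z>240$ we have $\Delta(C)\ge z^2/s\ge z/40$. Since $z/40\ge5\theta z$, the claim holds in these cases too.

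Summing the claim gives $\sum_C\Delta(C)\ge\frac52\cdot39^2\,b^2/n>3802\,b^2/n$. The right side of (4) is thus at least $110\,b^2/n-6=110\cdot10^{-8}n-6$. For large $n$ this exceeds $12\cdot10^{-8}n$. ∎

## C Omitted proofs in Section 4

**Proof of Lemma 6.** We use only the edges of the piece and the edges from guests to their hosts. Besides (3), we need the graph $Q'_{j,\ell}$, which is $K_j$ with $\ell$ pendant vertices attached to a single vertex. It has diameter at most 2, so
$$\varphi(Q'_{j,\ell})=\frac{j+\ell+1}2+\frac{j(j-3)}{2(j+\ell)}.\tag{6}$$

*A path with $\ell$ guests.* The total price is $5/3+\ell/2=(\ell+3)/2+1/6$. Lemma 1 attains it.

*A triangle with $\ell$ guests.* The total price is $2+4\ell/9$. There are three cases.

- No host has two guests. Then $\ell\le3$, and by (3) the whole set has welfare $2+\frac\ell3+\frac{2\ell}{3(\ell+3)}\ge2+\frac{4\ell}9$.
- All guests have the same host. By (6), the whole set has welfare $2+\ell/2$.
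- Otherwise, one host has at least two guests and another has at least one, so $\ell\ge3$. Separate the first host and its guests from the rest. Both parts are connected and have at least three vertices. Lemma 1 gives welfare at least $(\ell+3)/2+1/3\ge2+4\ell/9$.

*A copy of $K_4$.* Define the *net value* of a coalition as its welfare minus the prices of the guests in it. We need total net value at least 3.

If the piece has a guest in $I_4$, or has no heavy host, split off every heavy host together with its guests. What remains is $Q_{j,i}$ with $i\ge1$ or $j=4$. Otherwise, split off all heavy hosts but one, each with its guests. What remains is $Q'_{j,\ell}$ with $\ell\ge2$. In both cases, $4-j$ stars have been split off.

By (3), the net value of $Q_{j,i}$ is $j-1+\frac{i(5-j)}{3(i+j)}$, which increases with $i$. By (6), the net value of $Q'_{j,\ell}$ is
$$\frac{j+1}2+\frac\ell{12}+\frac{j(j-3)}{2(j+\ell)}.$$
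This increases with $\ell\ge2$. That is immediate for $j\le3$, and for $j=4$ the last term drops by at most $1/21<1/12$ per step. We obtain the following lower bounds on the net values.

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $Q_{j,i}$ with $i\ge1$ or $j=4$ | $2/3$ | $4/3$ | $13/6$ | $3$ |
| $Q'_{j,\ell}$ with $\ell\ge2$ | $5/6$ | $17/12$ | $13/6$ | $3$ |

Each star that was split off is some $Q'_{1,\ell}$ with $\ell\ge2$, so it has net value at least $5/6$. Each entry in column $j$ is at least $3-\frac56(4-j)$. The total net value is therefore at least 3. ∎

For Lemma 7 we need a weighted form of Turán's theorem. It follows from the weighted Motzkin–Straus theorem in [12]. We include a proof by the Caro–Wei permutation argument; see [2].

**Lemma 8.** *Let $H$ be a graph on $s$ vertices with weights $\delta_v\ge0$. If $\sum_{v\in Q}\delta_v^2\le1$ for every clique $Q$, then $\big(\sum_v\delta_v\big)^2\le s^2-2|E(H)|$.*

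**Proof.** Put $b_v=s-\deg(v)$, and order the vertices uniformly at random. The vertices that precede all their nonneighbors form a clique, which contains $v$ with probability $1/b_v$. Hence $\sum_v\delta_v^2/b_v\le1$. By the Cauchy–Schwarz inequality, $(\sum_v\delta_v)^2\le\sum_vb_v=s^2-2|E(H)|$. ∎

**Proof of Lemma 7.** Let $H=G[C]$ have $s$ vertices and $e$ edges. By (1), it suffices to prove
$$\sum_{v\in V(H)}(3y_v-1)\ge\frac{2e}s-1.\tag{7}$$

Vertices of $I_4$ are pairwise nonadjacent, have no common neighbors, and contribute zero to the left side. If $H$ contains several, identify them into one vertex of price $1/3$. This preserves $e$ and the left side of (7), and it decreases $s$, so the inequality only becomes stronger. We may thus assume that $H$ has $\lambda\in\{0,1\}$ vertices of $I_4$. The neighbors of such a vertex still lie in $V_4$.

Put $\delta_v=1$ on $I_4$, and $\delta_v=9/4-3y_v$ elsewhere:

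| $v$ lies in | $V_4$ | $V_3$ | $V_2$ | $V(M)\cup I_1$ | $I_2$ | $I_3\cup I_4$ |
|---|---|---|---|---|---|---|
| $12\delta_v$ | 0 | 3 | 7 | 9 | 11 | 12 |

Let $H'$ be $H$ without the edges of $M$. By the maximality of the three packings, a clique $Q$ of $H'$ has at most three vertices outside $V_4$, at most two outside $V_4\cup V_3$, and at most one in $V(M)\cup I$. We check the hypothesis of Lemma 8.

- If $Q$ meets $I_3\cup I_4$, its other vertices lie in $V_4$, so $\sum_Q\delta_v^2=1$.
- If $Q$ meets $I_2$, its other vertices lie in $V_3\cup V_4$, so $\sum_Q\delta_v^2\le(11^2+3^2+3^2)/144<1$.
- Otherwise, $\sum_Q\delta_v^2\le(9^2+7^2+3^2)/144<1$.

Let $\sigma=\sum_{v\in V(H)}\delta_v$ and $\mu=|V(H)\cap V(M)|$. At most $\mu/2$ edges were deleted, so Lemma 8 gives $\sigma^2\le s^2-2e+\mu$.

The left side of (7) equals $5s/4-\sigma-\lambda/4$. Multiplying the difference of the two sides of (7) by $s$, we get
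$$\frac{5s^2}4-s\sigma-\frac{\lambda s}4-2e+s\ \ge\ \Big(\sigma-\frac s2\Big)^2+(s-\mu)-\frac{\lambda s}4 .$$
This is nonnegative if $\lambda=0$ or $\mu\le3s/4$. In the remaining case, $\sigma\ge1+3\mu/4>1+9s/16$. Then $(\sigma-s/2)^2\ge(1+s/16)^2\ge s/4$, and it is nonnegative again. ∎

## D Omitted proof in Section 5

### D.1 Reduction

An instance of bounded three-dimensional matching has disjoint sets $X,Y,Z$ of size $q$ and a set of triples in $X\times Y\times Z$. Every element lies in at least one and at most three triples. By [20], there is $\varepsilon_0>0$ for which it is NP-hard to distinguish instances with $q$ disjoint triples from those with at most $(1-\varepsilon_0)q$ disjoint triples.

Add a copy $z'$ of every $z\in Z$, and extend each triple $(x,y,z)$ to the quadruple $(x,y,z,z')$. The graph $G$ has a vertex for each of the $4q$ elements. For each quadruple $T$, add a *claw* $K_{1,3}$, denoted by $S_T$, and pair its four vertices with the four elements of $T$. Join each claw vertex $p_0$ to its element $p_4$ by a *wire*
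$$p_0,\ c_1,\ p_1,\ c_2,\ p_2,\ c_3,\ p_3,\ c_4,\ p_4,$$
which is a path with new internal vertices. Attach two pendant vertices to each $c_i$.

The *gadget* of $T$ consists of $S_T$ and the new vertices of its four wires, including the pendant vertices. It has 64 vertices, so $n\le196q$. The maximum degree is 4. Every cycle traverses at least four wires, so the girth is at least 32.

### D.2 Inapproximability of MaxSWP

**Proof of Theorem 5.** We first show that every connected coalition $C$ other than a claw satisfies
$$\frac{\varphi(C)}{|C|}\le\frac{14}{25}=\frac9{16}-\frac1{400}.$$
Let $s=|C|$. If $s<32$, then $G[C]$ is a tree, and (1) bounds the ratio by $1/2+(s-2)/(2s^2)$. This is at most $14/25$ unless $s=4$, and the four-vertex path has ratio $13/24$. If $s\ge32$, then $e(C)\le2s$ bounds the ratio by $1/2+3/64<14/25$.

A claw has ratio $9/16$. So a partition into connected coalitions, with $b$ vertices outside claw coalitions, has welfare at most $9n/16-b/400$.

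Suppose there are $q$ disjoint triples. For each corresponding quadruple $T$, use $S_T$ as a coalition, and group each $c_i$ on its wires with its pendant vertices and $p_i$. On the wires of all other quadruples, use $p_{i-1}$ in place of $p_i$. This partitions $G$ into claws, so $\mathrm{OPT}(G)=9n/16$.

Conversely, take any partition into connected coalitions, with $b$ as above. Call $T$ *clean* if every vertex of its gadget lies in a claw coalition. In a clean gadget, each $c_i$ is the center of a claw containing its two pendant vertices and exactly one of $p_{i-1}$ and $p_i$.

Call $T$ *selected* if it is clean and $S_T$ is a coalition. On each wire of a selected quadruple, $c_1$ must take $p_1$, then $c_2$ must take $p_2$, and so on. Thus $c_4$ takes the element, and the selected quadruples are disjoint.

Let $x\in X$ lie in a claw coalition, and suppose all quadruples containing $x$ are clean. The neighbors of $x$ are centers of claws. So $x$ is taken by $c_4$ on a wire of some quadruple $T$. The vertices $p_3,p_2,p_1$ have degree 2 and cannot be centers, so they are taken by $c_3,c_2,c_1$ in turn. The claw containing $p_0$ then avoids the vertex $c_1$ of all four wires of $T$, and hence equals $S_T$. So $T$ is selected.

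The gadgets are disjoint from each other and from $X$, and each quadruple contains one element of $X$. The previous paragraph therefore applies to all but at most $b$ elements of $X$. This gives at least $q-b$ disjoint triples.

In a no-instance, it follows that $b\ge\varepsilon_0q\ge\varepsilon_0n/196$, and hence
$$\mathrm{OPT}(G)\le\Big(\frac9{16}-\frac{\varepsilon_0}{78400}\Big)n .$$
This is a constant gap. An approximation algorithm for connected graphs can be run on each component of $G$, so the hardness also holds for connected inputs. ∎
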